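# Identification and Variable Selection for Partially Linear Models With Non-Normal Elliptical Errors of Unknown Shape

Claude

*Autonomous unpublished manuscript*

Orthogonal quantile regression corrects for measurement error by assuming that the model error and the measurement errors are jointly elliptical with a known shape matrix. This article asks whether that matrix has to be known. Suppose that the errors are independent of the covariates, that the model error is not a linear function of the measurement errors, and that no nonzero linear combination of the latent covariates is a function of the nonparametric covariate. We prove that if the elliptical errors are not normal, then one measurement per subject identifies the coefficients, the nonparametric component, and the entire error distribution. The latent covariates may have any distribution, including the normal, and no moments are required. For a fixed number of covariates and under Lipschitz conditions, we construct a penalized estimator that selects the true model with probability tending to one and is root-$n$ asymptotically normal, again without moments. When the shape matrix is nonsingular and the density is smooth with finite Fisher information, it attains the information bound that applies when the true submodel and the error generator are known.

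KEY WORDS: Adaptive estimation; Elliptical distribution; Errors-in-variables; Identifiability; Oracle property; Orthogonal regression.

## 1. INTRODUCTION

Measurement error in covariates biases regression coefficients and can make irrelevant variables appear significant. Most corrections rely on side information about the errors. Liang and Li (2009) gave two variable selection procedures of this kind for partially linear models. The first uses the covariance matrix of the measurement error $U$. The second, which builds on He and Liang (2000), is intended for data with outliers. It assumes that $U$ and the model error $\varepsilon$ are jointly elliptical, and divides each residual by $(1+\beta^TC_{uu}\beta)^{1/2}$, where $C_{uu}=\operatorname{cov}(U)/\operatorname{var}(\varepsilon)$ is taken as known. Such ratios are hard to specify, and orthogonal regression with a wrong ratio is generally inconsistent (Carroll and Ruppert 1996).

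Ellipticity has one role in that procedure: it makes the distribution of the rescaled error free of $\beta$. We ask whether it does more. Does ellipticity already determine $C_{uu}$, and hence $\beta$?

Identification without side information has been studied mainly for two classes of errors, the mutually independent and the jointly normal. Reiersøl (1950) settled both for one covariate. Bekker (1986) treated several covariates with normal errors, and Ben-Moshe (2021) gave necessary and sufficient conditions for both classes, assuming exponential moments in the independent case. These results do not cover non-normal elliptical errors, which belong to neither class once the shape matrix has rank two or more.

Estimators that use no side information mostly exploit non-normality of the latent covariates. Examples are the cumulant estimators of Erickson, Jiang, and Whited (2014), the efficient estimator of Bickel and Ritov (1987) for normal errors, and the estimator of Ben-Moshe (2021). The phase function method of Nghiem, Byrd, and Potgieter (2020) needs no moments, but it requires asymmetric covariates. None of them applies to normal covariates with jointly contaminated normal errors, the setting of Example 2 of Liang and Li (2009).

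In this article, we show that every non-normal elliptical error law identifies the model, whatever the distribution of the latent covariates, subject to the two nondegeneracy conditions in the abstract. To our knowledge this is the first theorem of Reiersøl's type for elliptical errors of unknown shape and generator. The outliers that motivate orthogonal quantile regression thus supply the ratio that it assumes known. Under Lipschitz conditions, we then obtain a root-$n$ variable selection procedure that needs no replicates, no moments, and no knowledge of which covariates are error-free. It is efficient when the shape is nonsingular and the density is smooth with finite Fisher information.

Several tools are borrowed. The identification proof uses the elimination argument of the Darmois–Skitovich theorem (Kagan, Linnik, and Rao 1973). Reflection invariance was used for identification in component analysis by Mesters and Zwiernik (2024). Adaptation through a growing set of odd moment functions follows Newey (1988), and the ridge weighting follows Carrasco and Florens (2000). We apply the penalty of Fan and Li (2001) to a quadratic approximation, as Wang and Leng (2007) did for the lasso.

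Section 2 presents the identification theorem, and Section 3 the selection procedure. Section 4 computes the cost of an unknown shape in an example. The conditions and proofs are collected in the Appendix.

## 2. IDENTIFICATION

Let $(Y_i,W_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,W,Z)$, where

$$Y=X^T\beta+\nu(Z)+\varepsilon,\qquad W=X+U,\tag{1}$$

and $X\in\mathbb R^d$ is unobserved. The error vector $e=(\varepsilon,U^T)^T$ is independent of $(X,Z)$ and elliptical:

$$E\exp(it^Te)=\phi(t^T\Sigma t),\qquad \Sigma\in\mathcal M=\{\Sigma=\Sigma^T:\ t^T\Sigma t\ge t_1^2\ \text{for all }t\}.\tag{2}$$

Here $t=(t_1,t_2)$ with $t_2\in\mathbb R^d$. The generator $\phi$ and the shape $\Sigma$ are both unknown. A scale factor can be moved into $\phi$, so the restriction $\Sigma\in\mathcal M$ says only that $\varepsilon$ is not a linear function of $U$. The set $\mathcal M$ contains the matrices $\operatorname{diag}(1,C_{uu})$ of Liang and Li (2009), including singular ones, and it also allows $\varepsilon$ to be correlated with $U$. Degenerate normal laws count as normal. A subscript 0 marks true values.

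**Theorem 1.** *Suppose that (1) and (2) hold, that $e$ is not normal, and that $b^TX$ is not almost surely a function of $Z$ for any $b\ne0$. Then every model of the form (1)–(2) that gives the same distribution of $(Y,W,Z)$ has the same $\beta$, the same $\nu(Z)$ almost surely, and the same distribution of $(\varepsilon,U)$.*

In particular, the data determine $C_{uu}$ when it is defined, the set of relevant covariates, and the set of error-free covariates.

**Remark 1.** Non-normality cannot be dropped. Let $e$ and $X$ be nonsingular normal, with $X$ independent of $Z$. After a small change of $\beta$, one can restore the mean and covariance of $(Y,W)$ by shifting $\nu$ and adjusting $\operatorname{cov}(e)$. Not even the support of $\beta$ is then identified.

**Remark 2.** The dependence among the errors is essential. Let $d=1$, $\beta\neq0$, and let $X$ be normal and independent of $Z$. If $\varepsilon$ and $U$ are contaminated normal variables with independent contamination indicators, each has a normal component. Then $\beta$ is not identified in the model with independent errors (Reiersøl 1950). With the same marginals and a common indicator, Theorem 1 applies.

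Write $V=(Y,W^T)^T$, $a=(1,-\beta^T)^T$, and $Q(t)=t^T\Sigma t$. The proof works with a function from which $\nu$ has disappeared:

$$\Psi(t)=E\big|E\{\exp(it^TV)\mid Z\}\big|^2=\chi(t_2+t_1\beta_0)\,\phi_0\{Q_0(t)\}^2,\tag{3}$$

where $\chi(u)=E|E\{\exp(iu^TX)\mid Z\}|^2$. The first factor is constant in the direction $a_0$, and the second is constant on the level sets of $Q_0$. We show that $\Psi$ has only one such factorization, even locally at the origin.

## 3. PENALIZED REFLECTION METHOD

Estimation rests on a symmetry of the model. Define

$$Rt=t-2\frac{a^T\Sigma t}{Q(a)}\,a,\qquad \gamma=-\frac{(\Sigma a)_2}{Q(a)}.$$

The reflection $R_0$ preserves both factors in (3), so $\Psi\circ R_0=\Psi$. Put

$$\rho=Y-W^T\beta_0,\qquad r=\rho-\nu_0(Z),\qquad T=W+\gamma_0\rho .$$

Then $r=a_0^Te$ and $T=X+\gamma_0\nu_0(Z)+(U+\gamma_0r)$. By the choice of $\gamma_0$, the shape matrix of $(r,U+\gamma_0r)$ is block diagonal. Hence

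$$(r,T,Z)\ \text{and}\ (-r,T,Z)\ \text{have the same distribution.}\tag{4}$$

When $\Sigma=\operatorname{diag}(1,C_{uu})$, we have $\gamma=C_{uu}\beta/(1+\beta^TC_{uu}\beta)$, and $T$ is the vector that multiplies the residual score in orthogonal regression.

The data may have other reflection symmetries, so (4) alone does not identify $\beta$. We use the full factorization (3) to locate the right symmetry and then use (4) for efficiency.

### 3.1 Preliminary Estimates

Let $Z\in[0,1]$. Divide $[0,1]$ into $J=\lceil n^{1/3}\rceil$ equal bins. Bin $j$ has midpoint $z_j$ and contains $n_j$ observations, and $\mathbb P_j$ denotes the average over them. Set $\delta_n=n^{-3/10}$, $K=\lceil\log n\rceil$, and

$$\hat\Psi(t)=\sum_j(n_j/n)\,|\mathbb P_j\exp(it^TV)|^2 .$$

For given $(\beta,\Sigma)$, let $t^\circ=t-t_1a$ and $\kappa(t)=\{Q(t)/Q(a)\}^{1/2}a$. With $\|\cdot\|$ the $L^2$ norm in $t$ over the unit ball, define

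$$\begin{aligned}M(\Psi;\beta,\Sigma)={}&\big\|\Psi(t)\Psi\{\kappa(t^\circ)\}-\Psi(t^\circ)\Psi\{\kappa(t)\}\big\|\\&+\big\|[\Psi(t)-\Psi\{\kappa(t)\}]_+\big\|+\big\|\Psi(t)-\Psi(Rt)\big\| .\end{aligned}$$

At the true parameter, $\Psi\{\kappa(t)\}=\phi_0\{Q_0(t)\}^2$, so all three terms vanish by (3). Let $(\tilde\beta,\tilde\Sigma)$ minimize

$$M(\hat\Psi;\beta,\Sigma)+\delta_n(|\beta|+|\Sigma|)\quad\text{over }\mathbb R^d\times\mathcal M,\tag{5}$$

where $|\cdot|$ is the Euclidean norm. Let $\tilde R$ and $\tilde\gamma$ be the corresponding values of $R$ and $\gamma$. Put $\tilde\rho=Y-W^T\tilde\beta$ and $\tilde T=W+\tilde\gamma\tilde\rho$.

Let $h_1,h_2,\dots$ enumerate the functions $r^{2l+1}T^\alpha\exp\{-(r^2+|T|^2)/2\}$, where $l\ge0$ and $\alpha$ is a multi-index. Scale each so that it and its partial derivatives of order at most two are bounded by $(1+|w|)^{-2}$, where $w=(r,T)$. Write $h=(h_1,\dots,h_K)^T$. By (4), $E\{h(r,T)\mid Z\}=0$. We estimate $\nu$ on bin $j$ by a minimizer $\tilde\nu_j$ of

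$$|\mathbb P_jh(\tilde\rho-x,\tilde T)|+K\delta_n|x|,\qquad x\in\mathbb R .$$

### 3.2 The Penalized Estimate

Let $\dot h=\partial h/\partial r$, let $\nabla h$ be the $K\times d$ derivative in $T$, and put $H=(\dot hT^T,\,-r\nabla h)$. Let $\hat h_j,\hat m_j,\hat D_j,\hat\Omega_j$ be the bin averages of $h,\dot h,H,hh^T$, evaluated at $(\tilde\rho-\tilde\nu_j,\tilde T)$. Define

$$\mathcal L(\beta,c,\eta)=\frac12\sum_{j=1}^Jn_j\,\xi_j^T(\hat\Omega_j+K^{-1}I)^{-1}\xi_j+n\sum_{k=1}^dp_\lambda(|\beta_k|),\tag{6}$$

$$\xi_j=\hat h_j-\hat D_j\binom{\beta-\tilde\beta}{c}-\hat m_j\eta_j ,$$

where $c\in\mathbb R^d$ and $\eta\in\mathbb R^J$ are unpenalized. The SCAD penalty $p_\lambda$ of Fan and Li (2001) is concave and nondecreasing on $[0,\infty)$, equals $\lambda x$ on $[0,\lambda]$, and is constant beyond $3.7\lambda$. Let $\hat\beta$ be the $\beta$-component of any global minimizer of (6).

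Minimizing over $\eta_j$ replaces the weight matrix by $\hat P_j=P(\hat\Omega_j,\hat m_j)$, where

$$P(\Omega,m)=G-\frac{Gmm^TG}{m^TGm},\qquad G=(\Omega+K^{-1}I)^{-1}.$$

Put $\hat{\mathcal I}=\sum_j(n_j/n)\hat D_j^T\hat P_j\hat D_j$. Let $\mathcal A$ index the $s$ nonzero components of $\beta_0$. For an object with $2d$ coordinates, a subscript $*$ retains the coordinates in $\mathcal A$ and the last $d$.

**Theorem 2.** *Suppose that (1) and (2) hold with $d$ fixed, that $e$ is not normal, and that the nondegeneracy and Lipschitz Conditions (a) and (b) of the Appendix hold. Let $\lambda\to0$ and $n^{1/2}\lambda/(\log n)^q\to\infty$ for every $q$. Then:*

1. *With probability tending to one, $\{k:\hat\beta_k\neq0\}=\mathcal A$.*
2. *$\sqrt n(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{D}N(0,\Gamma)$ for a finite nonnegative definite matrix $\Gamma$. The leading $s\times s$ block of $\hat{\mathcal I}_*^{-1}$ converges to $\Gamma$ in probability.*

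*If instead $\lambda=0$, part 2 holds with $\mathcal A$ replaced by $\{1,\dots,d\}$.*

To describe $\Gamma$, suppose that $(r,T)$ has a conditional density $p(r,T\mid z)$. Let $\ell_r$ and $\ell_T$ be the derivatives of $\log p$, and define

$$S_0=-\ell_r,\qquad S=\binom{-T\ell_r}{r\ell_T},\qquad \tilde S=S-\frac{E(SS_0\mid Z)}{E(S_0^2\mid Z)}S_0,\qquad \mathcal I=E\tilde S\tilde S^T .$$

**Theorem 3.** *Assume the conditions of Theorem 2 and Condition (c), which requires a nonsingular shape and a smooth density with finite Fisher information. Then $\mathcal I_*$ is nonsingular and $\Gamma$ is the leading $s\times s$ block of $\mathcal I_*^{-1}$. No regular estimator of $\beta_{0\mathcal A}$ has a smaller asymptotic covariance matrix. This remains so when $\mathcal A$ and the generator are known and the law of $X$ given $Z$ is known up to affine maps. The same statements hold for $\lambda=0$ with $\mathcal A=\{1,\dots,d\}$.*

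Thus the procedure pays nothing asymptotically for selecting the variables or for learning the generator and the form of the latent distribution.

## 4. AN EXAMPLE

The unknown shape matrix does have a cost, which can be computed for gross contamination. Let $d=1$ and $\nu_0=0$. Let $X\sim N(0,\sigma_x^2)$, with $\sigma_x>0$, be independent of a uniform $Z$, and let

$$e\sim(1-\pi)N(0,\sigma^2I_2)+\pi N(0,\tau^2\sigma^2I_2),\qquad 0<\pi<1,\ \tau>1 .$$

Put $B=1+\beta_0^2$ and $v=B\sigma_x^2/\sigma^2$. Let $\Gamma$ be the asymptotic variance of the unpenalized estimate. Let $\Gamma^{\rm par}$ be the information bound for $\beta$ in the parametric model in which only the direction of the regression line is unknown.

**Proposition 1.** *As $\tau\to\infty$,*

$$\Gamma\to B^2\frac{1+\pi v}{\pi(1-\pi)v^2},\qquad \Gamma^{\rm par}\to B^2\frac{1+v}{(1-\pi)v^2}.$$

The limiting ratio is $(1+\pi v)/\{\pi(1+v)\}$. With 10% contamination it is 1.35 for $v=25$ and 1.09 for $v=100$. For reliable measurements and gross outliers, knowing the variance ratio therefore adds little. The ratio diverges as $\pi\to0$, in agreement with Remark 1.

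## 5. DISCUSSION

Under the conditions of Theorem 1, the known ratio in orthogonal regression is needed for identification only when the errors are normal. For every other elliptical law, the data determine it together with the coefficients.

Our limit theorems are pointwise and keep $d$ fixed. Proposition 1 shows that the variance can be large near the normal model. The preliminary step (5) is a nonconvex minimization for which we give no fast algorithm, and we have not studied finite-sample behavior. Theorem 3 concerns an unrestricted nonsingular shape. If $\Sigma$ is known to be block diagonal, or some covariates are known to be error-free, Theorems 1 and 2 still apply, but the information bound may be smaller.

## APPENDIX: ASSUMPTIONS AND TECHNICAL DETAILS

**Regularity Conditions:**

(a) There is no $b\ne0$ for which $b^TX$ is almost surely a function of $Z$.

(b) $Z$ has a density on $[0,1]$ bounded away from zero, and $\nu_0$ is Lipschitz. The functions $z\mapsto E\{k(X)\mid Z=z\}$ are Lipschitz, uniformly over all $k$ that are bounded by one and have Lipschitz constant one.

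(c) $\Sigma_0$ is nonsingular, $p(r,T\mid z)$ is positive and continuously differentiable in $(r,T)$, and $E\{(1+|T|^2)\ell_r^2+r^2|\ell_T|^2\}<\infty$.

The last part of (b) holds, for example, if $X$ is a Lipschitz function of $Z$ plus an arbitrary independent vector. By Jensen's inequality, (c) holds for nonsingular Student or contaminated normal errors when $E|X|^2<\infty$ and $\nu_0$ is bounded. Throughout, $e$ is not normal and (a) holds.

We use two classical facts.

- A characteristic function that equals the exponential of a polynomial near zero is normal. This is Marcinkiewicz's theorem combined with analytic continuation (Lukacs 1970, chap. 7).
- Hermite expansions of Schwartz functions converge in the Schwartz topology (Reed and Simon 1980, appendix to sec. V.3). Hence the $h_k$ span a dense subspace of the Schwartz functions that are odd in $r$.

### A.1 Proof of Theorem 1

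**Lemma A.1.** *Let $L_1,\dots,L_k$ be nonzero linear forms on $\mathbb R^2$, with $L_1$ proportional to none of the others. Suppose that $\sum_jF_j(L_j)=0$ on an open convex set $O$, with each $F_j$ continuous. Then $F_1$ is a polynomial of degree at most $k-2$ on $L_1(O)$.*

*Proof.* Differentiate, in the sense of distributions, once along the kernel of each of $L_2,\dots,L_k$. This gives $F_1^{(k-1)}=0$. ∎

Near the origin, (3) reads $\log\Psi=f_0+g_0\circ Q_0$, where $f_0(t)=\log\chi(t_2+t_1\beta_0)$ and $g_0=2\log\phi_0$. The function $f_0$ is even, nonpositive, and constant along $a_0$. Two further properties are needed.

- *On a line through the origin other than $\mathbb Ra_0$, $f_0$ does not vanish identically near zero.* Indeed, $\chi$ is the characteristic function of $X-X'$, where $X'$ is a conditionally independent copy of $X$ given $Z$. By (a), $b^T(X-X')$ is nondegenerate for $b\neq0$.
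- *The function $g_0$ is not a polynomial on any interval $(0,\delta)$.* Otherwise the characteristic function $x\mapsto\phi_0(x^2)$ would be normal, and so would $e$.

**Lemma A.2.** *Let $a\in\mathbb R^{d+1}$, and let $Q$ be a nonnegative quadratic form with $Q(a)$, $Q(a_0)$, and $Q_0(a)$ positive. Suppose that $\log\Psi=f+g\circ Q$ near the origin. Here $f$ and $g$ are continuous and vanish at zero, and $f$ is even, nonpositive, and constant along $a$. Then $a\propto a_0$ and $Q\propto Q_0$.*

*Proof.* All identities are understood near the origin.

*Step 1: the direction.* Suppose that $a\not\propto a_0$, and restrict to the plane $t=ua+va_0$. There $f_0=F_0(u)$ and $f=F(v)$. Both functions are even, nonpositive, and zero at zero, and $F_0\not\equiv0$. We have

$$F_0(u)-F(v)=g(Q)-g_0(Q_0).\tag{A.1}$$

Suppose first that $Q\propto Q_0$ on the plane. The right side is then a function of $Q_0$ alone. Setting $v=0$ shows that this function is nonpositive, and setting $u=0$ shows that it is nonnegative. Hence $F_0\equiv0$, a contradiction.

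So the two forms are not proportional, and their sum is positive definite on the plane. Choose coordinates $(x,y)$ that diagonalize both. Then $Q_0$ and $Q$ are linearly independent linear forms in $(x^2,y^2)$. Let $u^*$ and $v^*$ be the forms obtained from $u$ and $v$ by replacing $y$ with $-y$. The right side of (A.1) is unchanged by this replacement, so

$$F_0(u)-F(v)=F_0(u^*)-F(v^*).\tag{A.2}$$

*Case 1: $u^*\propto v$.* Rescale $v$ so that $v=u^*$ and $v^*=u$. Then (A.2) gives $(F_0+F)(u)=(F_0+F)(v)$, so $F_0+F\equiv0$. Both terms are nonpositive, so $F_0\equiv0$, a contradiction.

*Case 2: $u^*\propto u$.* Then $u^*=\pm u$, the square $u^2$ is a multiple of $x^2$ or $y^2$, and (A.2) reduces to $F(v)=F(v^*)$. Either $v^*\propto v$, so that $v^2$ is also a multiple of $x^2$ or $y^2$, or else $F\equiv0$. In both situations (A.1) has the form of Lemma A.1 in the variables $(x^2,y^2)$, on a small open triangle with a vertex at the origin. The form $Q_0$ is not proportional to $Q$. Nor is it proportional to $u^2$ or $v^2$, because it is positive at $a_0$ and at $a$. Hence $g_0$ is a polynomial on some $(0,\delta)$, a contradiction.

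*Case 3: $u^*$ is proportional to neither $u$ nor $v$.* If $v^*\propto v$, then (A.2) gives $F_0(u)=F_0(u^*)$ and so $F_0\equiv0$. Therefore $u,v,u^*,v^*$ are pairwise nonproportional. By Lemma A.1, $F_0$ and $F$ are even polynomials of degree at most two. The left side of (A.1) is thus a quadratic form that is even in $y$, and so is a linear combination of $Q_0$ and $Q$. Lemma A.1 in the variables $(x^2,y^2)$ now shows that $g_0$ is linear, a contradiction.

*Step 2: the shape.* We may now take $a=a_0$ and $Q(a_0)=Q_0(a_0)$. If $Q\ne Q_0$, choose a plane containing $a_0$ on which they differ. They are not proportional there. On this plane $f_0-f=F(u)$, where $F$ is even and $u$ is a nonzero linear form that vanishes at $a_0$. Thus $F(u)=g(Q)-g_0(Q_0)$.

Diagonalizing as before gives $F(u)=F(u^*)$. So either $F\equiv0$ or $u^2$ is a multiple of $x^2$ or $y^2$. As in Case 2, $g_0$ is then a polynomial, a contradiction. ∎

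Now take a second model with the same observed distribution. Its version of (3) satisfies the hypotheses of Lemma A.2. The positivity conditions hold because both shapes lie in $\mathcal M$ and both vectors $a$ have first coordinate one. Hence the two models share $\beta$ and have proportional shapes.

In each model, $\nu(Z)$ is the unique center of symmetry of $Y-W^T\beta_0$ given $Z$. The models therefore share $\nu(Z)$ and the law of $a_0^Te$. By (2), this law and the shape determine the law of $e$. This proves Theorem 1. ∎

### A.2 Lemmas for Theorem 2

From now on (b) also holds. The first lemma shows that Lemma A.2 also excludes infinitesimal ambiguities.

**Lemma A.3.** *If a matrix $A$ satisfies $\Psi\{\exp(\theta A)t\}=\Psi(t)$ for all small $\theta$ and $t$, then $AR_0=R_0A$.*

*Proof.* Composing $f_0$ and $Q_0$ with $\exp(\theta A)$ gives a decomposition as in Lemma A.2, with $a=\exp(-\theta A)a_0$. The positivity conditions hold for small $\theta$. Hence $\exp(\theta A)$ preserves the line $\mathbb Ra_0$ and multiplies $Q_0$ by a constant. It therefore also preserves the hyperplane $a_0^T\Sigma_0t=0$. This line and this hyperplane are the eigenspaces of $R_0$. ∎

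**Lemma A.4.** $|\tilde\beta-\beta_0|+|\tilde\gamma-\gamma_0|=O_p(\delta_n)$.

*Proof.* By (b), $E\{\exp(it^TV)\mid Z=z\}$ is Lipschitz in $z$ with constant $C(1+|t|)$. Given the $Z_i$, the average $\mathbb P_j\exp(it^TV)$ has variance at most $1/n_j$. It follows that

$$E|\hat\Psi(t)-\Psi(t)|^2\le C(1+|t|)^2n^{-2/3}.\tag{A.3}$$

Hence $M(\hat\Psi;\beta_0,\Sigma_0)=o_p(\delta_n)$. Comparing values in (5) gives

$$|\tilde\beta|+|\tilde\Sigma|\le|\beta_0|+|\Sigma_0|+o_p(1),\qquad M(\hat\Psi;\tilde\beta,\tilde\Sigma)=O_p(\delta_n).$$

Characteristic functions that converge in $L^2$ on every ball to a characteristic function converge uniformly on every ball, by the truncation inequality and Lévy's theorem. Since $\hat\Psi$ is a characteristic function, (A.3) yields $M(\Psi;\tilde\beta,\tilde\Sigma)\to0$ in probability.

The function $M(\Psi;\cdot)$ is continuous on the closed set $\mathbb R^d\times\mathcal M$. At any of its zeros, put

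$$g(x)=\log\Psi[\{x/Q(a)\}^{1/2}a],\qquad f=\log\Psi-g\circ Q .$$

The first term of $M$ gives $f(t)=f(t^\circ)$ near the origin, and the second gives $f\le0$. By Lemma A.2, $R=R_0$ at every zero. Thus $\tilde R\to R_0$ in probability.

We claim that, for some $c_0>0$ and all involutions $R$ near $R_0$,

$$\|\Psi-\Psi\circ R\|\ge c_0|R-R_0|.\tag{A.4}$$

Otherwise there are involutions $R_l\to R_0$ such that, with $\theta_l=|R_l-R_0|$,

$$\|\Psi-\Psi\circ R_l\|/\theta_l\to0,\qquad (R_0R_l-I)/\theta_l\to A\ne0 .$$

We have $\Psi\circ R_l=\Psi\circ(R_0R_l)$. Integrating against smooth test functions and changing variables shows that $(At)^T\nabla\Psi=0$ in the sense of distributions on the open unit ball. So $\Psi$ is locally invariant under $\exp(\theta A)$, and Lemma A.3 gives $R_0AR_0=A$. But $R_0(R_0R_l)R_0=(R_0R_l)^{-1}$ gives $R_0AR_0=-A$. Hence $A=0$, a contradiction.

Since $|\det\tilde R|=1$, the third term of $M$ and (A.3) give $\|\Psi-\Psi\circ\tilde R\|=O_p(\delta_n)$. By (A.4), $|\tilde R-R_0|=O_p(\delta_n)$. Finally, $(I-R)/2=a\,(1-\beta^T\gamma,\,-\gamma^T)$, so $(\beta,\gamma)$ is a smooth function of $R$. ∎

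Let $m(z),D(z),\Omega(z)$ be the conditional means of $\dot h,H,hh^T$ at the true $(r,T)$, given $Z=z$. Let $\Pi(z)$ be the orthogonal projection onto $m(z)^\perp$. In the next lemma $K$ is a free index.

**Lemma A.5.** *(i) For each $x_0>0$ there are $K_0$ and $c_0>0$ such that, for $K\ge K_0$, $z\in[0,1]$, and $|x|\le x_0$,*

$$|E\{h(r-x,T)\mid Z=z\}|\ge c_0|x|,\qquad |m(z)|\ge c_0 .$$

*(ii) For some $K=K_1\ge K_0$, the matrix $\mathcal J=E(D^T\Pi D)$ is positive definite.*

*Proof.* (i) The functions $E\{h_k(r-x,T)\mid Z=z\}/x$ extend continuously to $x=0$, with value $-m_k(z)$. Suppose that they all vanish at some $(z,x)$.

If $x\ne0$, the conditional law is symmetric about $r=x$ as well as $r=0$, and so is invariant under a translation. If $x=0$, then $E(\partial_r\psi\mid Z=z)=0$ for all odd Schwartz functions $\psi$, and by (4) for all even ones. This again gives translation invariance. No probability law has this property, and compactness yields $K_0$ and $c_0$.

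(ii) The form $\delta^T\mathcal J\delta=E\min_\eta|D\delta+m\eta|^2$ is nondecreasing in $K$. If the claim fails, the nested kernels contain a common vector $\delta=(b,c)\ne0$. For almost every $z$ there is then a number $\eta(z)$, independent of $K$ by (i), with

$$E[\{b^TT+\eta(z)\}\partial_r\psi-r\,c^T\nabla_T\psi\mid Z=z]=0$$

for $\psi=h_1,h_2,\dots$. This extends to all odd Schwartz functions by density, and it holds for even ones by (4). The conditional law of $(r,T)$ is therefore invariant under the affine flow

$$dr/d\theta=b^TT+\eta(z),\qquad dT/d\theta=-rc .$$

The modulus of its characteristic function is invariant under the transposed linear flow, which does not depend on $z$. The same is then true of $\Psi$, written in the coordinates dual to $(r,T)$. In these coordinates $R_0=\operatorname{diag}(-1,I)$, and the generator of the flow has zero diagonal blocks. By Lemma A.3 it commutes with $R_0$, so $b=c=0$, a contradiction. ∎

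### A.3 Proof of Theorem 2

Write $O^*(x_n)$ for a quantity that is $O_p(x_n\log^qn)$ for some fixed $q$, uniformly over bins. With probability tending to one, $\min_jn_j$ is at least a constant times $n^{2/3}$. Let $u$ range over the entries of $h,\dot h,\nabla h,hh^T$ and the products of the entries of $\dot h$ and $\nabla h$ with coordinates of $w$. We use three facts.

(F1) The functions $u$ are uniformly bounded and Lipschitz. By (b), their conditional means are uniformly Lipschitz in $z$.

(F2) Uniformly in $j$ and $u$, $\mathbb P_j\{u-E(u\mid Z)\}=O_p(n^{-1/3}\log^{1/2}n)$. This follows from Hoeffding's inequality given the $Z_i$ and a union bound. It remains true if $u$ is multiplied by a given bounded function of $Z$. By a grid argument it is also uniform over bounded shifts of $r$.

(F3) If $|\Delta|\le\delta(1+|w|)$ with $\delta\le1/2$, then $|u(w+\Delta)-u(w)|\le C\delta$, and the first-order Taylor remainder of $h_k$ is at most $C\delta^2$. This follows from the scaling of the $h_k$, and it is the reason that no moments are needed.

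*Step 1: the nonparametric component.* By Lemma A.4 and (F1)–(F3), uniformly in $j$, $k\le K$, and bounded $x$,

$$\mathbb P_jh_k(\tilde\rho-x,\tilde T)=E[h_k\{r-x+\nu_0(z_j),T\}\mid Z=z_j]+O_p(\delta_n).$$

At $x=\nu_0(z_j)$ this vector has norm $O_p(K^{1/2}\delta_n)$. The definition of $\tilde\nu_j$ then gives $\max_j|\tilde\nu_j|\le\sup|\nu_0|+o_p(1)$ and $\hat h_j=O^*(\delta_n)$. By Lemma A.5(i), $\tilde\nu_j-\nu_0(z_j)=O^*(\delta_n)$. Consequently $\hat m_j,\hat D_j,\hat\Omega_j$ differ from $m(z_j),D(z_j),\Omega(z_j)$ by $O^*(\delta_n)$.

*Step 2: linearization.* Put $b=\tilde\beta-\beta_0$, $c^*=\tilde\gamma-\gamma_0+\tilde\gamma\gamma_0^Tb$, and $\eta_j^*(Z)=\tilde\nu_j-(1+b^T\gamma_0)\nu_0(Z)$. Since $W=T-\gamma_0\rho$, we have exactly

$$\tilde\rho-\tilde\nu_j=r-b^TT-\eta^*_j(Z)+(b^T\gamma_0)r,$$

$$\tilde T=T+c^*r+c^*\nu_0(Z)-\tilde\gamma b^TT .$$

Expand $\hat h_j$ by (F3). The terms $(b^T\gamma_0)r$, $c^*\nu_0(Z)$, and $\tilde\gamma b^TT$ produce averages of functions that are odd in $r$. By (4) and (F2), they contribute $O^*(\delta_nn^{-1/3})$.

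Next apply (F2) with the factors $1$ and $J\{\nu_0(Z)-\nu_0(z_j)\}$, which are bounded on bin $j$. This gives $\mathbb P_j\{\dot h\,\eta_j^*(Z)\}=m(z_j)\mathbb P_j\eta^*_j+O^*(\delta_n^2)$. With $\bar h_j=\mathbb P_jh(r,T)=O^*(n^{-1/3})$, we obtain

$$\hat h_j=\bar h_j-\hat D_j\binom{b}{c^*}-\hat m_j\mathbb P_j\eta^*_j+O^*(\delta_n^2).$$

Let $\zeta=(\beta-\beta_0,\,c+c^*)$. Because $\hat P_j\hat m_j=0$, the profiled criterion divided by $n$ equals, up to a constant,

$$F(\zeta)=-\zeta^T\hat u+\tfrac12\zeta^T\hat{\mathcal I}\zeta+\sum_kp_\lambda(|\beta_k|),$$

where $\hat u=\sum_j(n_j/n)\hat D_j^T\hat P_j\bar h_j+O^*(\delta_n^2)$.

Write $P(z)=P\{\Omega(z),m(z)\}$ and $\mathcal I_n=E(D^TPD)$. The eigenvalues of $G$ lie in $[(K+1)^{-1},K]$, and $|m|\ge c_0$. So $P$ is Lipschitz in its arguments, with a constant polynomial in $K$. We may therefore replace $\hat D_j^T\hat P_j$ in $\hat u$ by $D(z_j)^TP(z_j)$, at a cost $O^*(\delta_nn^{-1/3})$. Replacing $z_j$ by $Z_i$ then adds a conditionally centered term of order $O^*(J^{-1}n^{-1/2})$. Hence

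$$\hat u=\frac1n\sum_iD(Z_i)^TP(Z_i)h(r_i,T_i)+O^*(n^{-3/5}),\qquad \hat{\mathcal I}=\mathcal I_n+O^*(\delta_n).\tag{A.5}$$

In particular, $\hat u=O^*(n^{-1/2})$.

For a positive definite matrix $N$ with leading block $N_{11}$, we have $x^TN^{-1}x\ge x_1^TN_{11}^{-1}x_1$. Applying this to the first $K_1$ coordinates gives $\mathcal I_n\succeq\mathcal J/(K_1+1)$. With probability tending to one, the eigenvalues of $\hat{\mathcal I}$ therefore lie between a constant $c_1>0$ and a power of $\log n$.

*Step 3: selection.* Let $\zeta^o$ minimize the quadratic part of $F$ subject to $\beta_k=0$ for $k\notin\mathcal A$. Then $\zeta^o_*=\hat{\mathcal I}_*^{-1}\hat u_*=O^*(n^{-1/2})$. The gradient of the quadratic part at $\zeta^o$ is $O^*(n^{-1/2})$ and vanishes in the $*$ coordinates.

Any global minimizer $\hat\zeta$ satisfies $F(\hat\zeta)\le F(0)=O(\lambda^2)$, so $|\hat\zeta|=O_p(\lambda)$. At both $\hat\zeta$ and $\zeta^o$, the active coefficients thus lie where the penalty is constant, with probability tending to one. On this event,

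$$0\ge F(\hat\zeta)-F(\zeta^o)\ge\frac{c_1}2|\hat\zeta-\zeta^o|^2+\sum_{k\notin\mathcal A}\{p_\lambda(|\hat\beta_k|)-O^*(n^{-1/2})|\hat\beta_k|\}.$$

For any $C\ge1$, concavity gives $p_\lambda(x)\ge\lambda x/C$ on $[0,C\lambda]$. By the condition on $\lambda$, the sum is nonnegative with probability tending to one, and then $\hat\zeta=\zeta^o$. This proves part 1. When $\lambda=0$ this step is not needed, and $*$ retains all coordinates.

*Step 4: the limit distribution.* Let $\mathcal C$ be the set of vectors $A(Z)h(r,T)$, where $h$ has any finite length and $A$ is a bounded measurable matrix function satisfying

$$Am=0,\qquad E(AD_*)=I.\tag{A.6}$$

This set is convex, and its members have mean zero. It is nonempty, since $A=\mathcal J_*^{-1}D_*^T\Pi$ qualifies at length $K_1$.

Put $A_n=\mathcal I_{n*}^{-1}D_*^TP$ and $\varphi_n=A_nh\in\mathcal C$. By (A.5), $\zeta^o_*=n^{-1}\sum_i\varphi_n(r_i,T_i,Z_i)+o_p(n^{-1/2})$.

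Among matrices with $K$ columns that satisfy (A.6), $A_n$ minimizes

$$E\operatorname{tr}(AG^{-1}A^T)=E|Ah|^2+K^{-1}E|A|^2 .$$

To see this, note that $Bm=0$ implies $BG^{-1}P=B$. The cross term therefore vanishes for any difference $B$ of two such matrices. Comparison with each fixed member of $\mathcal C$ gives

$$E|\varphi_n|^2\to\inf_{\psi\in\mathcal C}E|\psi|^2,\qquad K^{-1}E|A_n|^2\to0 .$$

A minimizing sequence in a convex subset of a Hilbert space converges. So $\varphi_n\to\varphi$ in $L^2$, where $\varphi$ is the element of least norm in the closure of $\mathcal C$. Hence

$$\sqrt n\,\zeta^o_*=n^{-1/2}\sum_i\varphi(r_i,T_i,Z_i)+o_p(1).$$

The central limit theorem applies, with $\Gamma$ the leading block of $E\varphi\varphi^T$. Finally, $PG^{-1}P=P$ gives

$$\mathcal I_{n*}^{-1}=E\varphi_n\varphi_n^T+K^{-1}EA_nA_n^T\to E\varphi\varphi^T .$$

Together with (A.5), this proves part 2. ∎

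### A.4 Proof of Theorem 3

*Step 1: the influence function.* Integration by parts gives $m=E(hS_0\mid Z)$ and $D=E(hS^T\mid Z)$. Every $\psi\in\mathcal C$ therefore satisfies $E\psi\tilde S_*^T=I$. It follows that $\mathcal I_*$ is nonsingular and that

$$E|\psi|^2=\operatorname{tr}\mathcal I_*^{-1}+E|\psi-\mathcal I_*^{-1}\tilde S_*|^2 .$$

It remains to show that $\mathcal I_*^{-1}\tilde S_*$ lies in the closure of $\mathcal C$.

Let $\mathcal H$ be the Hilbert space of square integrable functions $v(r,T,Z)$ that are odd in $r$ and satisfy $E(vS_0\mid Z)=0$. It contains the entries of $\tilde S$. Let $\mathcal V\subset\mathcal H$ consist of the scalars $A(Z)h$, with $h$ of any finite length, $A$ bounded, and $Am=0$.

Suppose that $v\in\mathcal H$ is orthogonal to $\mathcal V$. Taking $A^T=\Pi E(vh\mid Z)/\{1+|E(vh\mid Z)|\}$ shows that $E(vh\mid Z)=\eta(Z)m(Z)$, with the same $\eta$ for all large $K$. Given $Z$, the odd function $v-\eta S_0$ is then orthogonal to every $h_k$, and so it vanishes. Since $E(vS_0\mid Z)=0$, we get $v=0$. Thus $\mathcal V$ is dense in $\mathcal H$.

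Choose $v_l\to\tilde S_*$ with entries in $\mathcal V$. For large $l$, the vector $(Ev_lS_*^T)^{-1}v_l$ belongs to $\mathcal C$, and it converges to $\mathcal I_*^{-1}\tilde S_*$. Hence $\varphi=\mathcal I_*^{-1}\tilde S_*$.

*Step 2: the lower bound.* Take a small $b$ supported on $\mathcal A$, a vector $c\in\mathbb R^d$, and a Lipschitz function $\eta$. Consider the distribution of the data under which

$$r^\circ=r-b^TT-\eta(Z),\qquad T^\circ=T+cr^\circ$$

have, jointly with $Z$, the true law of $(r,T,Z)$. Given $Z$, this is an invertible affine image of the true model. Its errors are elliptical, with the same generator and a nonsingular shape. Its latent points satisfy $r=b^TT+\eta(Z)$. It is therefore a model of the form (1)–(2), with

$$\beta=\beta_0+b/(1-b^T\gamma_0).$$

The transformation is a composition of two shears with unit Jacobian. Each is a location shift in one block of variables given the others, and so is differentiable in quadratic mean by (c). The shears act as strongly continuous isometries of $L^2$, so their composition is also differentiable in quadratic mean. Its score is $(b^T,c^T)S+\eta(Z)S_0$, and the derivative of $\beta$ is $b$.

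Lipschitz functions are dense in the space of $\eta$ with $E(\eta^2S_0^2)<\infty$. The efficient score for $(b_{\mathcal A},c)$ in this submodel is therefore $\tilde S_*$. By the convolution theorem (van der Vaart 1998, thm. 25.20), the limit law of any regular estimator has $N(0,\Gamma)$ as a convolution factor. ∎

### A.5 Proof of Proposition 1

Let $\varsigma\in\{1,\tau\}$ be the scale of the mixture component. Given $\varsigma$, the variables $r$ and $T$ are independent centered normals, with variances $B\sigma^2\varsigma^2$ and $\sigma_x^2+\sigma^2\varsigma^2/B$. The density is even in $T$, so $\tilde S=S$.

If $\varsigma$ were observed, the score would be $rT\{1/\operatorname{var}(r\mid\varsigma),\,-1/\operatorname{var}(T\mid\varsigma)\}^T$. The information matrix would have diagonal entries $E\omega$ and $E\omega^{-1}$ and off-diagonal entry $-1$, where $\omega=(1+v/\varsigma^2)/B^2$.

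Let $q=\Pr(\varsigma=\tau\mid r,T)$. The information lost by not observing $\varsigma$ is bounded by a constant times

$$E\{r^2T^2q(1-q)\}=(1-\pi)E(r^2T^2q\mid\varsigma=1).$$

This tends to zero as $\tau\to\infty$, by dominated convergence. Hence

$$\mathcal I\to\begin{pmatrix}B^{-2}\{(1-\pi)(1+v)+\pi\}&-1\\-1&B^2\{(1-\pi)/(1+v)+\pi\}\end{pmatrix}.$$

The limit has determinant $\pi(1-\pi)v^2/(1+v)$, and inversion gives the first formula.

The coordinates $B^{-1/2}r$ and $B^{1/2}T$ are orthonormal in the $(Y,W)$ plane. To first order, rotating the line therefore corresponds to $c=b/B^2$ in Section A.4. The information in this direction is $\mathcal I_{11}+2B^{-2}\mathcal I_{12}+B^{-4}\mathcal I_{22}$, which tends to $B^{-2}(1-\pi)v^2/(1+v)$. This gives the second formula. ∎
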